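\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\newcommand{\vr}{\mathbf r}\newcommand{\vx}{\mathbf x}
\newcommand{\ve}{\mathbf e}\newcommand{\vk}{\mathbf k}
\newcommand{\vq}{\mathbf q}\newcommand{\vp}{\mathbf p}
\newcommand{\vn}{\mathbf n}\newcommand{\vf}{\mathbf f}
\newcommand{\vF}{\mathbf F}\newcommand{\vm}{\mathbf m}
\newcommand{\vu}{\mathbf u}\newcommand{\vY}{\mathbf Y}
\newcommand{\vt}{\bm\tau}\newcommand{\vnu}{\bm\nu}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Beacon-referenced Pursuit for Almost Global Stabilization of Generic Circling Formations in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

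\begin{document}
\maketitle

\begin{abstract}
Vehicles that cannot change speed and that sense only directions are often required to hold a formation while orbiting a site. We show that the memoryless, bearing-only pursuit law of Galloway and Dey can accomplish this in three dimensions, for any number of agents and from almost every initial state. The formation may be any arrangement on a cylinder in which no two agents have the same height or lie in a common plane through the axis. The heights may be arbitrarily far apart. One agent watches two beacons. Every other agent watches its parent in a prescribed tree and at most two beacons on the axis, and one beacon suffices if it is to stay within a quarter turn of its parent. With weak attention to the parent, and with offset parameters allowed outside their customary range $[-1,1]$, the group converges exponentially to the formation or to its mirror image. In this design, offsets in $[-1,1]$ fail for large height differences if all beacons are on the axis. They do suffice, for every circling formation, if one agent is added and each of the others watches it and eight beacons. The key step is a monotonicity property of the mean distance between two points travelling on tilted circles.
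\end{abstract}

\section{Introduction}

Simple rules of pursuit, applied between pairs of agents, can organize a whole group. \citet{MBF} showed this for unicycles in cyclic pursuit, and \citet{GJK} developed the theory for constant bearing (CB) pursuit. To fix the location and size of the resulting orbit, \citet{GD15,GD18} let each agent also watch a stationary beacon. In the plane they proved local stability for two agents and gave necessary conditions for local stability of larger groups. \citet{GD20} then proposed a three-dimensional law that needs bearings alone, and found circling equilibria for one or two agents, some of them with the agents at different heights. They left open whether these motions attract, and what can be done with more agents and targets.

Related results assume more of the vehicles or conclude less. In three dimensions, the laws of \citet{JK} and \citet{SLS} use relative positions and headings. The constant-speed aircraft of \citet{dM} coordinate on a planar circle using position measurements. With bearings only, \citet{ZLS} obtained local stability of even spacing for planar unicycles. \citet{SD} obtained global convergence to any spacing for planar single integrators that carry an estimator, and \citet{ZZ} obtained almost global convergence of integrators to static formations.

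Here we address the design question behind the work of Galloway and Dey: given a three-dimensional circling formation, can the parameters be chosen so that the agents find it from an essentially arbitrary start? Theorem~\ref{thm:main} says that they can, up to reflection, whenever the agents can be joined in a tree whose linked pairs differ in height and are not coplanar with the axis. Each agent measures two or three bearings and has no memory, range measurement or communication. The steering formula is unchanged, but some of its offset parameters lie outside $[-1,1]$. Theorem~\ref{thm:bounded} keeps all offsets in $[-1,1]$ and covers every circling formation, at the cost of one extra agent and eight beacons per follower. Both theorems require sufficiently weak attention to all targets of a follower but one, and we do not compute the thresholds. We know of no published almost global result for prescribed three-dimensional formations of constant-speed agents under memoryless bearing feedback.

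The main obstacle is that two agents may settle into opposite senses of rotation. We let one beacon hold each follower near a sphere, on which the two senses are joined by a family of great circles. Weak attention to another agent then turns the plane of the orbit over and sets the phase. Setting a phase through small changes of radius is the mechanism of \citet{dM}. That a higher dimension can remove obstructions to synchronization is known from consensus on spheres \citep{MTG}. The new ingredient is Lemma~\ref{lem:mono}, which controls the turning of the plane for every difference in height.

The sections proceed from one agent to many. Section~\ref{sec:model} gives the model, and Section~\ref{sec:root} treats the lead agent. Section~\ref{sec:slow} reduces a follower to a flow on the rotation group. Sections~\ref{sec:axis} and~\ref{sec:bounded} analyze this flow for two arrangements of beacons, and Section~\ref{sec:group} assembles the group. Two longer proofs are in the appendix.

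\section{Agent Dynamics and the Control Objective}\label{sec:model}

\subsection{Self-Steering Particles under Beacon-referenced Pursuit}

Agent $i$ has position $\vr_i\in\mathbb R^3$ and unit velocity $\vx_i\in S^2$. It watches finitely many \emph{targets} $T$, each a fixed beacon or another agent. Let $\ve_T$ be the unit vector from $T$ to the agent. Given a \emph{weight} $w_T>0$ and an \emph{offset} $a_T$ for each of its targets, the agent moves according to
\begin{equation}\label{eq:law}
\dot\vr_i=\vx_i,\qquad \dot\vx_i=\vF_i-(\vF_i\cdot\vx_i)\vx_i,\qquad
\vF_i=-\sum_T w_T(\vx_i\cdot\ve_T-a_T)\,\ve_T .
\end{equation}
With two targets of weights $\mu\lambda$ and $\mu(1-\lambda)$ this is the law of \citet{GD20}, who also suggested the extension to more targets. It is undefined when the agent meets one of its targets.

\medskip\noindent
{\bf Remark:} Galloway and Dey take $a_T\in[-1,1]$, so that $-a_T$ is the cosine of a desired bearing angle. Except where stated, we allow any real offset. A term with $a_T\le-1$ turns the agent directly toward $T$, and a term with $a_T\ge1$ turns it directly away. If $|a_T|\to\infty$ with $w_Ta_T$ fixed, the turning rate becomes proportional to the sine of the bearing, as in classical pursuit. The required measurements are the same for all offsets.

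\subsection{Circling Formations and Attention Trees}

Put $\vk=(0,0,1)$ and $\vq(t)=(\cos t,\sin t,0)$, and call the line $\mathbb R\vk$ the \emph{axis}. Unit-speed agents in rigid rotation about the axis lie on one cylinder. By scaling lengths and weights we may take its radius to be $1$. A \emph{circling formation} is then a motion
\begin{equation}\label{eq:formation}
\vr_i^*(t)=\vq(t+\phi_i)+h_i\vk,\qquad i=1,\dots,N,
\end{equation}
with the $N$ positions distinct. Let $\Sigma=\mathrm{diag}(1,-1,1)$. We call the formation \emph{almost globally stable} if \eqref{eq:formation} is a Lyapunov stable solution and, for almost every initial state in $(\mathbb R^3\times S^2)^N$:
\begin{itemize}
\item the solution exists for all $t\ge0$, and no two agents meet;
\item for some $t_1\in\mathbb R$ and $O\in\{I,\Sigma\}$, all the errors $\vr_i(t)-O\vr_i^*(t+t_1)$ and their first derivatives decay exponentially.
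\end{itemize}
The reflection cannot be omitted when the beacons lie on the axis, since it is then a symmetry of \eqref{eq:law}.

An \emph{attention tree} singles out a \emph{lead agent} and gives every other agent, a \emph{follower}, one \emph{parent} to watch, so that every chain of parents ends at the lead agent. The link from follower $i$ to parent $j$ has \emph{rise} $h=h_j-h_i$ and \emph{phase difference} $\psi^*=\phi_i-\phi_j\in(-\pi,\pi]$. It is \emph{oblique} if $h\ne0$ and $0<|\psi^*|<\pi$.

\section{Configuration I: A Lead Agent With Two Beacons}\label{sec:root}

Let one agent watch beacons at $\pm\vk$, each with weight $1$ and offset $-1/\sqrt2$. Write $\ve_\pm$ for the two bearing vectors and $\varrho$ for the distance to the axis, and set
\[
U=\bigl(|\vr-\vk|+|\vr+\vk|\bigr)/\sqrt2,\qquad L=e^{-U}\,\vk\cdot(\vr\times\vx).
\]
The quantity $L$ is the skew invariant of geometrical optics for the refractive index $e^{-U}$. Since $\vF$ has no moment about the axis, \eqref{eq:law} gives
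\[
\dot L=\bigl[(\vx\cdot\ve_+)^2+(\vx\cdot\ve_-)^2\bigr]L .
\]
If $L(0)\neq0$, the solution therefore stays in $\{|L|\ge|L(0)|\}$, which is compact and misses the axis. By LaSalle's principle it approaches solutions with $\vx\cdot\ve_\pm\equiv0$. These are horizontal circles about the axis whose radius and height form a critical point of $U-\log\varrho$. That function is strictly convex on the meridian half-plane, and its critical point is $(\varrho,r_3)=(1,0)$.

The equations for $(\varrho-1,r_3)$ are self-contained. Their linearization is $\ddot v+\dot v+\mathrm{diag}(\frac32,\frac12)v=0$, which is exponentially stable. The angular rate thus converges exponentially to $\sgn L(0)$, and integrating it gives a limiting phase. We have proved the following.

\begin{proposition}\label{prop:root}
For this agent, $\vq(t)$ is a Lyapunov stable motion. Every solution with $L(0)\ne0$ exists for all $t\geq0$ and converges exponentially, with its velocity, to $O\vq(t+t_1)$ for some $t_1$ and some $O\in\{I,\Sigma\}$.
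\end{proposition}

\section{Slow Variable Representation for a Follower}\label{sec:slow}

Fix an oblique link and put $\sigma=\sgn\psi^*$. After a translation along the axis and a shift of time, the desired motions of the follower and of its parent are
\[
\vr^*(t)=\vq(t+\psi^*),\qquad \vp_0(t)=\vq(t)+h\vk .
\]
We treat the actual path $\vp(t)$ of the parent, defined from some initial time on, as an input. It is \emph{admissible} if it is $1$-Lipschitz and $\vp-\vp_0$ decays exponentially.

The \emph{weak targets} of the follower are its parent and possibly some auxiliary beacons. They have weights $\epsilon w_T$ and offsets $a_T$, with $w_T$ and $a_T$ independent of the small parameter $\epsilon$. Let $\epsilon\vf$ be their total contribution to $\vF$. We assume:
\begin{itemize}
\item[(A1)] No auxiliary beacon lies on the unit sphere.
\item[(A2)] Along the desired motions, $f_r=\vf\cdot\vr^*$ and $f_z=\vf\cdot\vk$ are constant.
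\end{itemize}
Assumption (A2) is automatic if the auxiliary beacons are on the axis. The follower also watches a \emph{home beacon} at $\beta\vk$, with weight $2$ and offset $a_0$, where
\begin{equation}\label{eq:home}
\beta=-\frac{\epsilon f_z}{1+\epsilon f_r},\qquad a_0=-\tfrac12(1+\epsilon f_r)\sqrt{1+\beta^2}.
\end{equation}
Along $\vr^*$ this beacon contributes $-(1+\epsilon f_r)\vr^*-\epsilon f_z\vk$ to $\vF$. Hence $\vr^*$ is an exact solution when $\vp=\vp_0$. Constants $C$ below may depend on the weak targets, but not on $\epsilon$ or $\vp$.

\subsection{Reduction to the Rotation Group}

Write $\vr=\beta\vk+\rho\vn$ with $|\vn|=1$, and put $\xi=\vx\cdot\vn$ and $y=(\rho-1,\xi)$. Then $\vF=-(2\xi+1)\vn+\epsilon\tilde\vf$, where $\tilde\vf=\vf-(f_r+O(\epsilon))\vn$ is bounded on the whole state space, and
\begin{equation}\label{eq:radial}
\dot\rho=\xi,\qquad
\dot\xi=(1-\xi^2)\Bigl(\frac1\rho-1-2\xi\Bigr)+\epsilon\,\tilde\vf\cdot(\vn-\xi\vx).
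\end{equation}

\begin{lemma}\label{lem:capture}
There is $C_0$ such that the following holds for all small $\epsilon$ and every $1$-Lipschitz $\vp$. For almost every initial state, the solution exists for all later times, avoids any given finite family of $1$-Lipschitz moving points, and eventually satisfies $|y|\le C_0\epsilon$. A solution that starts with $|y|\le\epsilon$ satisfies this bound for as long as it exists.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:capture}.
\end{proof}

For $|\xi|<1$, define a unit vector $\vt$ by $\vx=\xi\vn+\sqrt{1-\xi^2}\,\vt$, and let $\vnu=\vn\times\vt$. Differentiating $\vn$ and $\vn\times\vx$ shows that the frame $[\vn,\vt,\vnu]$ has angular velocity
\[
\frac{\sqrt{1-\xi^2}}{\rho}\,\vnu+\frac{\epsilon\,\vf\cdot\vnu}{\sqrt{1-\xi^2}}\,\vn .
\]
Let $R(\cdot)$ denote rotation about $\vk$. We remove the fast circling by setting
\[
g=[\vn,\vt,\vnu]\,R(\Theta-t)\in SO(3),\qquad \Theta=-\xi-2(\rho-1).
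\]
By \eqref{eq:radial}, the terms linear in $y$ cancel in $\sqrt{1-\xi^2}/\rho-1+\dot\Theta$ when $\epsilon=0$. So $g$ has angular velocity $P(y)\vnu+\epsilon X$, where $P$ vanishes to second order at $y=0$. By (A1) and $|\vp_0|>1$, the vector $X$ is a smooth function of $(t,y,g,\vp,\epsilon)$ near $y=0$, $\vp=\vp_0$, $\epsilon=0$. At those values,
\begin{equation}\label{eq:X}
X=f_r\vnu+\vt\times\vf=(f_r-\vf\cdot\vn)\vnu+(\vf\cdot\vnu)\vn,
\qquad \vr=\vn=g\vq(t),\quad \vx=\vt=g\dot\vq(t).
\end{equation}

Let $\av{\cdot}$ denote the mean over one period of $t$ with $g$ fixed. We identify a vector field on $SO(3)$ with its angular velocity, and write $\bar X=\av X$ for the mean of \eqref{eq:X}. Now make the usual averaging substitution \citep{SVM}: correct $g$ by the rotation with rotation vector $-\epsilon\int_0^t(X-\bar X)\,dt$, with $X$ as in \eqref{eq:X}. We keep the name $g$ for the corrected variable. Wherever $|y|\le C_0\epsilon$ and $|\vp-\vp_0|\le\epsilon$, the equations become
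\begin{equation}\label{eq:normal}
\begin{gathered}
\dot y=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}y+\mathcal R_1,\qquad
\dot g=\epsilon\bar X(g)+\mathcal R_2,\\
|\partial_y\mathcal R_1|+|\partial_g\mathcal R_1|+|\partial_y\mathcal R_2|\le C\epsilon,\qquad
|\mathcal R_2|+|\partial_g\mathcal R_2|\le C\epsilon^2 ,
\end{gathered}
\end{equation}
and both remainders are Lipschitz in $\vp$.

\subsection{Shape Variables and a Criterion for Locking}

Use Euler angles $g=R(\alpha)R_1(\iota)R(\psi-\alpha)$, where $R_1$ is rotation about the first coordinate axis. Thus $\iota$ is the tilt of the follower's orbit and $\psi$ is its phase relative to the parent. Put
\[
c=\cos^2(\iota/2),\qquad s=1-c,\qquad \theta=t+\psi-\alpha .
\]
The two agents turn in the same sense when $c=1$, and in opposite senses when $c=0$. In \eqref{eq:X} we have $\nu_3=\cos\iota=2c-1$ and
\begin{equation}\label{eq:euler}
\begin{gathered}
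n_3=\sin\iota\sin\theta,\qquad \tau_3=\sin\iota\cos\theta,\\
\vn\cdot\vq=c\cos\psi+s\cos(2\theta-\psi),\qquad
\vnu\cdot\vq=-\sin\iota\sin(\theta-\psi).
\end{gathered}
\end{equation}
Rotation about $\vnu$ at unit rate increases $\psi$ at unit rate and fixes $\nu_3$. Rotation about $\vn$ at unit rate changes $\nu_3$ at rate $-\tau_3$, and $\psi$ at rate $\tan(\iota/2)\sin\theta=n_3/(2c)$. Denoting derivatives along $\bar X$ by primes, we obtain for $c>0$
\begin{equation}\label{eq:avg}
2c'=-\av{(\vf\cdot\vnu)\tau_3},\qquad
\psi'=f_r-\av{\vf\cdot\vm},\qquad \vm=\vn-\frac{n_3}{2c}\,\vnu .
\end{equation}
By \eqref{eq:euler},
\begin{equation}\label{eq:m}
\vm\cdot\vn=1,\qquad \vm\cdot\vq=\cos\psi,\qquad \vm\cdot\vk=n_3/(2c).
\end{equation}

Call a smooth vector field $Z$ on $SO(3)$ a \emph{locking field} if it is invariant under the maps $g\mapsto R(\alpha)gR(-\alpha)$ and if, for $0<c\le1$, it gives $c'=\sigma sG(c,\psi)$ and $\psi'=\sigma H(c,\psi)$, where $G$ and $H$ are continuous and:
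\begin{itemize}
\item[(L1)] $\sgn G=\sgn\sin\psi$;
\item[(L2)] $\inf_c H(c,0)>0$ and $\sup_c H(c,\pi)<0$;
\item[(L3)] the zeros of $H(1,\cdot)$ are $\pm\psi^*$, and they are simple.
\end{itemize}

\begin{proposition}\label{prop:lock}
For each locking field $Z$ there is $\delta>0$ with the following property. If the weak targets satisfy (A1), (A2) and $\|\bar X-Z\|_{C^1}<\delta$, then for all sufficiently small $\epsilon$ the follower \emph{locks}, in this sense:
\begin{itemize}
\item[(a)] For every admissible $\vp$ and almost every initial state, $(\vr-\vr^*,\vx-\dot\vr^*)$ decays exponentially.
\item[(b)] This error stays as small as desired if its initial value and $\sup|\vp-\vp_0|$ are small enough.
\end{itemize}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:lock}.
\end{proof}

\section{Configuration II: A Follower With Beacons on the Axis}\label{sec:axis}

Give the parent weight $\epsilon/A$ and offset $\sigma A$, with $A$ large. The follower thus steers toward a parent that it should trail, and away from one that it should precede. Fix $\chi\ge0$. If $\chi>0$, add an auxiliary beacon at $B\vk$, with $B$ large, of weight $\epsilon/A$ and offset $-\sigma\chi AB$. On the unit sphere,
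\[
\sigma\vf=\ve-\chi(\vn-n_3\vk)+\chi B\vk+O(1/A)+O(\chi/B),\qquad
\ve=\frac{\vn-\vp_0}{d},\quad d=|\vn-\vp_0| ,
\]
and the errors are of the same order after differentiation in $g$. The constant $\chi B\vk$ does not contribute to $\bar X$. So as $A,B\to\infty$, the field $\bar X$ converges in $C^1$ to the averaged field $Z$ of $\sigma[\ve-\chi(\vn-n_3\vk)]$. This field is invariant under rotations about the axis. We show that it is a locking field for suitable $\chi$.

By \eqref{eq:euler}--\eqref{eq:m}, the term $\vn-n_3\vk$ contributes nothing to $c'$, and $\av{(\vn-n_3\vk)\cdot\vm}=c$. For the term $\ve$, the identity $\vn\times\ve=(\ve\cdot\vt)\vnu-(\ve\cdot\vnu)\vt$ gives
\[
-(\ve\cdot\vnu)\tau_3=\vk\cdot(\vn\times\ve)-\nu_3\,\ve\cdot\vt .
\]
Here $\vk\cdot(\vn\times\ve)=\vk\cdot(\vp_0\times\ve)=\ve\cdot\dot\vp_0=\ve\cdot\vt-\dot d$. Since $\av{\dot d}=0$ and $\ve\cdot\vt=\partial_\psi d$, we find
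\begin{equation}\label{eq:GH}
G=\partial_\psi\av d,\qquad
H=\omega-\chi s-\av{\frac{1-\cos\psi-hn_3/(2c)}{d}},
\end{equation}
where
\[
\omega=\Phi(\psi^*),\qquad \Phi(\psi)=\frac{1-\cos\psi}{\sqrt{h^2+2-2\cos\psi}} .
\]
The function $\Phi$ is even and has positive derivative on $(0,\pi)$. As $H(1,\psi)=\omega-\Phi(\psi)$, condition (L3) holds.

For the other two conditions we pair opposite points of the orbit. The vector $\vY=\vn-\vq$ changes sign after half a period, so $d=|\vY-h\vk|$ is exchanged with $\hat d=|\vY+h\vk|$. Put
\[
D=\tfrac12(d+\hat d)\ge|h| .
\]
The level sets of $D$ are the spheroids with foci $\pm h\vk$. The sum of the distances to two points is also the variable with which \citet{GD20} solve their one-agent equilibrium equations.

\begin{lemma}\label{lem:mono}
For every $h\ne0$ and $0<c\le1$, the derivative $\partial_\psi\av d$ has the sign of $\sin\psi$.
\end{lemma}
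\begin{proof}
The substitution $\theta\mapsto\pi-\theta$ shows that $\av d$ is even in $\psi$. So it suffices to treat $0<\psi<\pi$. If $s=0$, the derivative is $\sin\psi/d$. Assume $s>0$.

For $\Lambda>|h|$, let $\Pi(\Lambda,\psi)$ be the fraction of the period during which $D>\Lambda$. Then
\begin{equation}\label{eq:cake}
\av d=\av D=|h|+\int_{|h|}^\infty\Pi(\Lambda,\psi)\,d\Lambda .
\end{equation}
Put $\eta=h^2/\Lambda^2<1$. By the equation of a spheroid, $D-\Lambda$ has the sign of $|\vY|^2-\eta Y_3^2-(\Lambda^2-h^2)$. By \eqref{eq:euler},
\[
\tfrac12\bigl(|\vY|^2-\eta Y_3^2\bigr)
=1-c\cos\psi-\eta cs-s\,\mathrm{Re}\bigl[e^{2i\theta}(e^{-i\psi}-\eta c)\bigr].
\]
This is a sinusoid with mean $m_0=1-c\cos\psi-\eta cs$ and amplitude $m_1=s|e^{i\psi}-\eta c|$. Because $|e^{i\psi}-\eta c|\ge1-c=s$, we have $m_1>0$ and
\[
0\le\partial_\psi m_1=\frac{s\eta c\sin\psi}{|e^{i\psi}-\eta c|}\le\eta c\sin\psi<c\sin\psi=\partial_\psi m_0 .
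\]
So $m_0+m_1\cos\vartheta$ has positive $\psi$-derivative for every fixed $\vartheta$. The phase of a sinusoid does not affect the time it spends above a level, and hence $\Pi$ is nondecreasing in $\psi$. Where $0<\Pi<1$, we have $m_0+m_1\cos(\pi\Pi)=(\Lambda^2-h^2)/2$, which gives $\partial_\psi\Pi>0$.

Finally, $D$ is not constant in time. A constant value above $|h|$ would force $m_1=0$ at that level. The constant value $|h|$ would keep $\vY$ vertical, forcing $\vn=\vq$ and $s=0$. So $0<\Pi<1$ on an interval of values of $\Lambda$. Fatou's lemma, applied to the difference quotients of \eqref{eq:cake}, gives $\partial_\psi\av d>0$.
\end{proof}

This establishes (L1). For (L2), use $\hat d-d=2hn_3/D$ and $n_3^2=4cS$, where $S=s\sin^2\theta$. Pairing opposite points in \eqref{eq:GH} gives
\[
H=\omega-\chi s-\av{\frac{(1-\cos\psi)D^2-2h^2S}{D\,d\hat d}} .
\]
In particular,
\begin{equation}\label{eq:H0}
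H(c,0)\ge\omega-\chi .
\end{equation}
At $\psi=\pi$ the numerator is nonnegative and $d\hat d\le D^2$, so
\begin{equation}\label{eq:Hpi}
H(c,\pi)\le\omega-\chi s-J,\qquad J=\av{\frac{2(D^2-h^2S)}{D^3}} .
\end{equation}
There we also have $|\vY|^2=4-4S$. Put $\ell=4+h^2$. Then $D^2=\frac12(d^2+\hat d^2)-\frac14(\hat d-d)^2=\ell-4S-h^2n_3^2/D^2$, and therefore
\begin{equation}\label{eq:D}
\ell-4S-4cS\le D^2\le\ell-4S .
\end{equation}

\subsection{Special case for configuration II: $|\psi^*|\le\pi/2$}

Take $\chi=0$, so that the follower watches only its parent and its home beacon. By \eqref{eq:D} and $\ell\ge4$,
\[
D^2-h^2S\ge\ell(1-S)-4cS\ge\ell(1-S-cS)=\ell(\cos^2\theta+c^2\sin^2\theta).
\]
The mean of $4S$ is $s$ under the density $2\cos^2\theta$, and $3s$ under the density $2\sin^2\theta$. Jensen's inequality for $(\ell-4S)^{-3/2}$ therefore gives
\[
J\ge\ell\bigl[(\ell-s)^{-3/2}+c^2(\ell-3s)^{-3/2}\bigr]\ge(1+c^2)\,\ell\,(\ell-s)^{-3/2}.
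\]
The last expression exceeds $(\ell-2)^{-1/2}$ exactly when
\[
(1+c^2)^2(1-2v)-(1-sv)^3>0,\qquad v=1/\ell\in(0,\tfrac14].
\]
The left side is concave in $v$ and nonnegative at $v=0$. At $v=\frac14$, it equals $\frac1{64}$ times
\[
32(1+c^2)^2-(3+c)^3\ge5-27c+54c^2>0 .
\]
So the inequality holds for all $c\in[0,1]$, and with a uniform margin by compactness. Since $\omega\le\Phi(\pi/2)=(\ell-2)^{-1/2}$, the bounds \eqref{eq:H0} and \eqref{eq:Hpi} give (L2).

\subsection{General case for configuration II: $|\psi^*|<\pi$}

Take $\chi=\omega/2$. Then $H(c,0)\ge\omega/2$. From $h^2\le D^2\le\ell$ we get $J\ge\av{2(1-S)/D}\ge(2-s)/\sqrt\ell$. Hence
\[
H(c,\pi)\le(1-s/2)\bigl(\omega-2/\sqrt\ell\,\bigr).
\]
Since $\omega<\Phi(\pi)=2/\sqrt\ell$, condition (L2) holds again. The next proposition collects the two cases.

\begin{proposition}\label{prop:axis}
Consider an oblique link with any rise $h\ne0$.
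\begin{itemize}
\item[(a)] If $|\psi^*|\le\pi/2$, the follower with $\chi=0$ locks whenever $A$ is large enough and then $\epsilon$ is small enough.
\item[(b)] In all cases, the follower with $\chi=\Phi(\psi^*)/2$ locks whenever $A$ and $B$ are large enough and then $\epsilon$ is small enough.
\end{itemize}
\end{proposition}
\begin{proof}
In each case $Z$ is a locking field and $\bar X\to Z$ in $C^1$, so Proposition~\ref{prop:lock} applies.
\end{proof}

\section{Configuration III: A Follower With Offsets in $[-1,1]$}\label{sec:bounded}

\subsection{Case 1 for configuration III: Beacons on the Axis}

We first show why large offsets were needed above. Suppose the parent has weight $\epsilon w$ and offset $a$, and all auxiliary beacons are on the axis. For large $|h|$ we have $\ve=-(\sgn h)\vk+O(1/|h|)$. By \eqref{eq:avg}, the parent contributes
\[
w\Bigl[\tfrac12\nu_3(1-\nu_3^2)+O\bigl((1+|a|)/|h|\bigr)\Bigr]
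\]
to $\nu_3'=2c'$, with an absolute implied constant. A beacon $T$ at $b\vk$, at distance $d_T$ from $\vn$, contributes
\[
w_T\nu_3\av{a_Tb\tau_3/d_T+b^2\tau_3^2/d_T^2}.
\]
The first term has mean zero, because $b\tau_3/d_T=-\dot d_T$. So no beacon makes a positive contribution when $\nu_3<0$.

\begin{proposition}\label{prop:no}
There is an absolute constant $C_1$ with the following property. In the design of Section~\ref{sec:slow}, let all beacons lie on the axis, and let $|h|\ge C_1(1+|a|)$. Then, for small $\epsilon$ and $\sup|\vp-\vp_0|\le\epsilon$, the follower turns opposite to its parent forever from a nonempty open set of initial states.
\end{proposition}
\begin{proof}
For large $C_1$, the computation above gives $\nu_3'\le-w/8$ on $\{\nu_3=-\frac12\}$. By Lemma~\ref{lem:capture} and \eqref{eq:normal}, a solution starting with $|y|<\epsilon$ and $\nu_3<-\frac12$ cannot cross this level.
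\end{proof}

\subsection{Case 2 for configuration III: Beacons off the Axis}

The term $\nu_3(1-\nu_3^2)$ can be cancelled by beacons in the plane of the follower's orbit. To leave the desired circle undisturbed, we place them in pairs related by inversion in the unit sphere, as in Kelvin's method of images. Let $h>0$ be large, $b=h^2$, and $\vu_j=\vq(2\pi j/3)$ for $j=0,1,2$. The weak targets are as follows.
\begin{center}
\begin{tabular}{l|cccc}
target & parent & $h\vk$ & $b\vu_j$ & $\vu_j/b$\\ \hline
$w_T$ & $h$ & $h$ & $2h/3$ & $2hb^2/3$\\
$a_T$ & $\sigma$ & $-\sigma$ & $0$ & $0$
\end{tabular}
\end{center}

On the unit sphere, $|\vn-b\vu_j|=b\,d_j$, where $d_j^2=|\vn-\vu_j/b|^2=(b+b^{-1}-2\vn\cdot\vu_j)/b$. The $j$th pair therefore contributes
\[
\frac{2h}{3}\,\frac{\vt\cdot\vu_j}{d_j^2}\bigl[(b+b^{-1})\vn-2\vu_j\bigr]
\]
to $\vf$. Its $\vn$-component is $\frac23hb\,\vt\cdot\vu_j$, and these three components sum to zero exactly. The $\vnu$-components vanish when $\vnu=\vk$, so (A2) holds. Since $\sum_j\vu_j\vu_j^{\mathsf T}=\frac32(I-\vk\vk^{\mathsf T})$, their sum for general $\vnu$ is $2h\tau_3\nu_3+O(1/h)$. The six beacons thus add $2h\nu_3\av{\tau_3\vn}+O(1/h)$ to $\bar X$.

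Put $\vn_\perp=\vn-n_3\vk$. The bearing vectors of the other two targets are $-\vk+(\vn_\perp-\vq)/h$ and $-\vk+\vn_\perp/h$, up to $O(h^{-2})$. Their contribution to $\vf$ is
\[
-\sigma\vq-2h\tau_3\vk+\bigl[\tau_3\mathbf v+(\vt\cdot\mathbf v)\vk\bigr]+O(1/h),\qquad \mathbf v=2\vn_\perp-\vq .
\]
On the desired motion $\tau_3=0$, so $f_r=-\sigma\cos\psi^*+O(1/h)$. The bracket is unchanged after half a period, so its cross product with $\vt$ has mean zero. The term $-2h\tau_3\vk$ adds $-2h\nu_3\av{\tau_3\vn}$ to $\bar X$, and the six beacons cancel this.

All these expansions may be differentiated in $g$. So as $h\to\infty$, the field $\bar X$ converges in $C^1$ to the averaged field of $-\sigma\vq$. By \eqref{eq:euler}--\eqref{eq:m}, that field has
\[
G=c\sin\psi,\qquad H=\cos\psi-\cos\psi^* .
\]

\begin{proposition}\label{prop:bounded}
Let $0<|\psi^*|<\pi$. If $h$ is large enough and then $\epsilon$ is small enough, this follower locks. It watches its parent and eight beacons, and all its offsets lie in $[-1,1]$.
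\end{proposition}
\begin{proof}
The limit field satisfies (L1)--(L3), and the number $\delta$ of Proposition~\ref{prop:lock} depends only on that field. The eighth beacon is the home beacon, whose offset \eqref{eq:home} tends to $-\frac12$ as $\epsilon\to0$.
\end{proof}

\section{Configuration IV: Any Number of Agents}\label{sec:group}

In an attention tree, each agent is influenced only by its ancestors. The results for single links can therefore be applied one after another.

\begin{theorem}\label{thm:main}
Consider a circling formation of any number of agents, and any attention tree whose links are oblique. There are beacons on the axis, positive weights and real offsets for which the formation is almost globally stable under \eqref{eq:law}. The targets are as follows.
\begin{itemize}
\item[(a)] The lead agent watches two beacons.
\item[(b)] A follower with $|\psi^*|\le\pi/2$ watches its parent and one beacon.
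\item[(c)] A follower with $|\psi^*|>\pi/2$ watches its parent and two beacons, one of which is common to all such followers.
\end{itemize}
\end{theorem}
\begin{proof}
Equip the lead agent as in Section~\ref{sec:root}, translated to its height, and the followers as in Proposition~\ref{prop:axis}. One beacon far enough up the axis can serve as the auxiliary beacon of every follower that needs one. The formation is a solution by \eqref{eq:home}.

Number the agents so that parents come first. By Proposition~\ref{prop:root}, from almost every initial state the lead agent converges exponentially to $O\vr_1^*(t+t_1)$. Fix initial states of agents $1,\dots,i-1$ from which they converge with the same $O$ and $t_1$ and do not meet. The law of agent $i$ is invariant under $\Sigma$ and under shifts of time. After applying these symmetries and the normalization of Section~\ref{sec:slow}, the path of its parent is admissible. By Proposition~\ref{prop:lock}(a) and Lemma~\ref{lem:capture}, from almost every initial state agent $i$ converges exponentially to $O\vr_i^*(t+t_1)$ and meets no earlier agent. Fubini's theorem completes the induction. Lyapunov stability follows by the same induction from Propositions~\ref{prop:root} and~\ref{prop:lock}(b).
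\end{proof}

\noindent
{\bf Remark:} If the heights are distinct and the phases are distinct modulo $\pi$, then every tree qualifies. If $N\ge4$ phases are evenly spaced and consecutive heights differ, a chain uses only (a) and (b), so every agent runs the two-target law. An arbitrary formation, including a planar or vertically stacked one, is covered after adding one agent at a new height and a generic phase, to serve as parent of all the others. If instead three agents are added, at distinct new heights and at phases $\phi_0$ and $\phi_0\pm\pi/2$ with $\phi_0$ generic, then (a) and (b) suffice.

\begin{theorem}\label{thm:bounded}
Every circling formation can be enlarged by one agent to a formation that is almost globally stable under \eqref{eq:law} with all offsets in $[-1,1]$. The added agent watches two beacons. Each original agent watches the added agent and eight beacons.
\end{theorem}
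\begin{proof}
Give the added agent a phase different from every $\phi_i$ modulo $\pi$, and make it the lead agent and the parent of all the others. Place it so high that Proposition~\ref{prop:bounded} applies to every link. Each follower's beacons, with their weights and offsets, are symmetric under $\Sigma$. The induction in the proof of Theorem~\ref{thm:main} therefore applies.
\end{proof}

\section{Conclusion}

Beacon-referenced pursuit can bring any number of constant-speed agents into a prescribed generic circling formation, or its mirror image, from almost every initial state. With real offsets, two or three bearings per agent suffice, however far apart the heights are. With offsets in $[-1,1]$, one extra agent and nine bearings per follower suffice for every circling formation.

Our proofs use weak attention, so the guaranteed convergence is slow, and they exclude collisions without giving a minimum separation. Explicit bounds on the gains would be useful in practice. It also remains open whether strong attention can overcome the obstruction of Proposition~\ref{prop:no} with beacons on the axis, and whether the tree can be replaced by a cycle.

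\appendix
\section{Supplemental Proofs}

For a given $\vp$, the follower's solution map between two times is a diffeomorphism on its open domain. So to show that an eventual property holds only for a null set of initial states, it suffices to fix an integer $T$ and show that the states at time $T$ which have the property from then on form a null set.

\subsection{Proof of Lemma~\ref{lem:capture}}\label{app:capture}

The two volume arguments below follow ideas of \citet{Aiz} and \citet{Ran}. Take the initial time to be $0$. On $\mathbb R^3\times S^2$, a target of weight $w$ and offset $a$ contributes
\[
w\bigl[3(\vx\cdot\ve)^2-2a\,\vx\cdot\ve-1\bigr]
\]
to the divergence of \eqref{eq:law}. In particular the divergence is bounded.

\emph{Collisions.} Fix a $1$-Lipschitz moving point. Let $E$ be the set of initial states from which the agent reaches it at a time in $[1/T,T]$. For $0<v<1/T$, each such solution spends time at least $v$ within distance $2v$ of the point. Liouville's formula and Fubini's theorem give $v\vol E\le Te^{CT}Cv^3$. Letting $v\to0$ shows that $E$ is null. A solution can cease to exist only by reaching a target, so almost every solution exists forever.

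\emph{Escape.} Where $\xi>\frac34$, the divergence is $2(3\xi^2+\xi-1)+O(\epsilon)\ge1$. Take a bounded set of states whose solutions keep $\xi>\frac34$. After time $t$ its volume has grown by a factor of at least $e^t$. But the speed is $1$, so that volume is $O(1+t^3)$. The set is therefore null. Hence almost every solution has $\xi\le\frac34$ at arbitrarily late times.

\emph{Entry into a compact set.} For small $\epsilon$, equation \eqref{eq:radial} shows that $\dot\xi$ is:
\begin{itemize}
\item[(i)] positive when $\xi=-\frac34$;
\item[(ii)] bounded below by a positive constant when $\rho\le\frac14$ and $|\xi|\le\frac34$;
\item[(iii)] bounded above by a negative constant when $\rho\ge2$ and $-\frac18\le\xi\le\frac34$.
\end{itemize}
Since $\rho>0$, we cannot have $\xi<-\frac34$ forever. By (i), eventually $\xi\ge-\frac34$. Consider a later time at which $|\xi|\le\frac34$.

If $\rho<\frac14$ at that time, (ii) forces $\rho$ to reach $\frac14$. If $\xi>\frac34$ at that moment, then $\rho$ increases until $\xi$ next equals $\frac34$. So there is a time with $\rho\ge\frac14$ and $|\xi|\le\frac34$. If $\rho>2$ then, (iii) brings $\rho$ down to $2$ while keeping $|\xi|\le\frac34$. Thus $(\rho,\xi)$ enters the rectangle $[\frac14,2]\times[-\frac34,\frac34]$.

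\emph{Capture.} For $\epsilon=0$, the function $\rho-\log\rho-\frac12\log(1-\xi^2)$ is proper on $\{\rho>0,\ |\xi|<1\}$ and has derivative $-2\xi^2$. By LaSalle's principle, the rectangle is a compact subset of the basin of the equilibrium $y=0$, whose eigenvalues are $-1,-1$. The perturbation in \eqref{eq:radial} is uniformly $O(\epsilon)$. By Gronwall's inequality, for small $\epsilon$ the perturbed solution enters any prescribed neighborhood of $y=0$. In a small one, a suitable Euclidean norm satisfies $\frac{d}{dt}|y|\le-\frac12|y|+C\epsilon$. Both bounds on $y$ follow.\qed

\subsection{Proof of Proposition~\ref{prop:lock}}\label{app:lock}

We take $\sigma=1$; the case $\sigma=-1$ is identical with $\psi$ replaced by $-\psi$. Put $g_\pm=R(\pm\psi^*)$ and $\mathcal C=\{c=0\}$. All neighborhoods below depend only on $Z$. We choose $\delta$ after them, and $\epsilon$ last.

\emph{Step 1: the flow of $Z$.} The unit quaternion of $g$ is $(\zeta_1,\sqrt s\cos\gamma,\sqrt s\sin\gamma,\zeta_2)$, where $\zeta_1+i\zeta_2=\sqrt c\,e^{i\psi/2}$ and $\gamma=\alpha-\psi/2$. The symmetry of $Z$ shifts $\gamma$.

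Near $g_\pm$, use the coordinates $z=(\psi\mp\psi^*,\sqrt s\cos\gamma,\sqrt s\sin\gamma)$. The linearization commutes with rotations of the last two coordinates. Its eigenvalues are therefore $\partial_\psi H(1,\pm\psi^*)$ and a pair with real part $-\frac12G(1,\pm\psi^*)$. By (L1)--(L3), $g_+$ is a hyperbolic sink and $g_-$ is a hyperbolic source.

Near $\mathcal C$, use the covering coordinates $z=(\zeta_1,\zeta_2,\gamma)$, with $\gamma\in\mathbb R$. The field is independent of $\gamma$, and $(\zeta,\gamma)$ and $(-\zeta,\gamma+\pi)$ represent the same rotation. So $\zeta'$ is odd in $\zeta$ and $\gamma'$ is even. The Jacobian on $\mathcal C$ is thus a constant matrix $\mathrm{diag}(M_0,0)$. By (L1),
\[
\zeta'=\bigl(0,\tfrac12\zeta_1H(c,0)\bigr)\ \text{ if }\zeta_2=0,\qquad
\zeta'=\bigl(-\tfrac12\zeta_2H(c,\pi),0\bigr)\ \text{ if }\zeta_1=0 .
\]
By (L2), $M_0$ has zero diagonal and positive off-diagonal entries. It therefore has one positive and one negative eigenvalue.

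An orbit starting with $c>0$ and $0\le\psi\le\pi$ stays, by (L2), in a compact subinterval of $0<\psi<\pi$ after any positive time. Then (L1) gives $c\to1$, and (L3) gives $\psi\to\psi^*$. Every orbit on $\{c=1\}$ other than $g_-$ also tends to $g_+$. The complement $\mathcal K$ of the basin of $g_+$ is therefore a compact set with
\begin{equation}\label{eq:K}
\mathcal K\subset\mathcal C\cup\{g_-\}\cup\{0<c<1,\ \sin\psi<0\}.
\end{equation}

\emph{Step 2: comparison of two solutions.} In each of the three charts, let $M$ be the Jacobian just found. Choose Euclidean norms and $\kappa>0$ as follows. At $g_+$, require $z\cdot Mz\le-3\kappa|z|^2$. In the other two charts, split $z$ into its unstable part $z_u$ and its complementary spectral part $z_s$. Make these orthogonal, with $z_u\cdot Mz_u\ge3\kappa|z_u|^2$ and $z_s\cdot Mz_s\le0$. For $y$, use a norm in which the matrix in \eqref{eq:normal} has quadratic form at most $-\frac12|y|^2$.

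Choose open neighborhoods $\mathcal V_\pm$ of $g_\pm$ and $\mathcal V_0=\{c<c_0\}$ of $\mathcal C$, convex in these charts, on which the Jacobian of $Z$ is within $\kappa/4$ of $M$. Consider two solutions of \eqref{eq:normal} with the same $\vp$, both with $|y|\le C_0\epsilon$ and both in one of these neighborhoods. For small $\delta$ and $\epsilon$, their difference $(\Delta y,\Delta z)$ satisfies
\begin{equation}\label{eq:diff}
\begin{gathered}
\tfrac{d}{dt}\Delta z=\epsilon(M+E)\Delta z+O(\epsilon)|\Delta y|,\qquad \|E\|\le\kappa/2,\\
\tfrac{d}{dt}|\Delta y|^2\le-|\Delta y|^2+C\epsilon|\Delta y|\bigl(|\Delta y|+|\Delta z|\bigr).
\end{gathered}
\end{equation}
For small $\epsilon$, we may bound the cross terms by $C\epsilon|\Delta y||\Delta z|\le\frac14|\Delta y|^2+\epsilon\kappa|\Delta z|^2$.

\emph{Step 3: almost no solution stays in $\mathcal V_-$ or $\mathcal V_0$.} Put $Q=|\Delta z_u|^2-|\Delta z_s|^2-|\Delta y|^2$. By \eqref{eq:diff},
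\[
\dot Q\ge4\epsilon\kappa|\Delta z_u|^2-2\epsilon\kappa|\Delta z_s|^2+\tfrac12|\Delta y|^2\ge2\epsilon\kappa Q .
\]
Take $T$ so large that $|\vp-\vp_0|\le\epsilon$ for $t\ge T$. Suppose two distinct solutions stay in the neighborhood, with $|y|\le C_0\epsilon$, for all $t\geq T$, and differ only in $z_u$ at time $T$. Then $Q\to\infty$. This is impossible, because $z_u$ is bounded in both neighborhoods. So the states at time $T$ that stay meet each slice with fixed $(y,z_s)$ at most once. By Fubini's theorem they form a null set.

\emph{Step 4: convergence near $g_+$.} The desired motion solves \eqref{eq:normal} with $\vp=\vp_0$, and along it $y=O(\epsilon^2)$ and $z=O(\epsilon)$. Compare it with a solution for the input $\vp$, and put $V=|\Delta z|^2+|\Delta y|^2$. The difference of the inputs adds a forcing term to \eqref{eq:diff}. While the solution is in $\mathcal V_+$ and \eqref{eq:normal} holds,
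\[
\dot V\le-\epsilon\kappa V+C|\vp-\vp_0| .
\]
This proves (b). It also gives a smaller neighborhood $\mathcal V_+'$ of $g_+$, independent of $\epsilon$, with the following property. If $\vp$ is admissible, a solution that eventually has $|y|\le C_0\epsilon$ and visits $\mathcal V_+'$ at arbitrarily late times converges exponentially to the desired motion.

\emph{Step 5: the global argument.} By \eqref{eq:K}, there is $c_1\in(c_0,1)$ with $\mathcal K\cap\{c\ge c_1\}\subset\mathcal V_-$. By \eqref{eq:K} and (L1), $c'<0$ along $Z$ on the compact set $\mathcal K\cap\{c_0/2\le c\le c_1\}$. Choose an open neighborhood $\mathcal N$ of $\mathcal K$ whose closure has both of these properties.

The flow of $Z$ carries the compact set $SO(3)\setminus\mathcal N$ into a compact subset of $\mathcal V_+'$ in a fixed time $T_1$. By Gronwall's inequality, for small $\delta$ and $\epsilon$ the solutions of \eqref{eq:normal} pass from $SO(3)\setminus\mathcal N$ into $\mathcal V_+'$ in time $T_1/\epsilon$.

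Now let $\vp$ be admissible. By Lemma~\ref{lem:capture}, almost every solution eventually obeys \eqref{eq:normal}. If such a solution does not converge exponentially to the desired motion, then by Step~4 it eventually stays in $\mathcal N$. For small $\delta$ and $\epsilon$, its coordinate $c$ then decreases at a definite rate whenever $c_0/2\le c\le c_1$. So the solution eventually stays in $\mathcal V_-$ or in $\mathcal V_0$. By Step~3 this happens only for a null set of initial states, which proves (a).\qed

\end{document}
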